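# A Sharp Smoothness Threshold for Approximate Linear Programs with Random Fourier Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate linear programs (ALPs) with random basis functions yield value function approximations (VFAs) that converge in mean to the value function of a discounted Markov decision process (MDP). The existing guarantee for their greedy policies assumes bounded state-visit densities. We determine how much smoothness of the value function is needed to drop this assumption, for exactly solved ALPs with Gaussian random Fourier bases on a $d$-dimensional cube. Under the uniform state-relevance distribution, $2d$ continuous derivatives ensure that the policy loss tends to zero almost surely. For every $\alpha<2d$, we construct an MDP with a $C^\alpha$ value function on which, almost surely, every greedy policy is suboptimal by a fixed amount for all large numbers of bases. The arcsine distribution lowers this threshold to $d$, and no distribution fixed in advance lowers it further. We also quantify the price of self-guiding constraints under the uniform distribution. If $N$ bases give mean error $\varepsilon/4$, some pointwise non-decreasing sequence of feasible VFAs reaches error $\varepsilon$ with $O(N^{d+1}\varepsilon^{-d})$ bases. The exponent $d+1$ cannot be reduced, whatever power of $1/\varepsilon$ is allowed.

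## 1 Introduction

Approximate linear programming [5] computes a VFA for an MDP by maximizing a weighted average of the VFA subject to the Bellman inequalities. The solution provides a lower bound on the optimal cost and a greedy policy. Pakiman, Nadarajah, Soheili, and Lin [13, 14] remove the need to design basis functions by sampling them, following [15]. They call the resulting model the feature-based approximate linear program (FALP). Their algorithm adds batches of random bases until the policy cost and the lower bound are close. A second model, the feature-based guided linear program (FGLP), also requires each VFA to dominate its predecessor.

Proposition 4 of [13] states that the algorithm terminates with FALP if the state-visit frequencies of the greedy policies are uniformly bounded. We read this as a bound on densities, since the total visit mass is always finite. The condition fails whenever a policy visits a single state with positive probability. This happens at the empty state of a lost-sales inventory system, and in the illustrative example of [13]. That example shows that policy cost can fluctuate as bases are added. It leaves open whether enough sampling always produces a good policy.

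We show that it does not, and we identify the smoothness at which it starts to. The cause of failure is that FALP can improve its objective by placing a narrow, deep well in its VFA. The well costs little in the objective, but it attracts the greedy policy. Self-guiding constraints limit the depth of such wells and, for this reason, can slow the convergence of the VFA.

**Novelty and Contributions.** Our results concern Gaussian Fourier bases on a cube of fixed dimension $d$ and exactly solved programs. They depend on the state-relevance distribution through an exponent $D$, which is $2d$ for the uniform distribution and $d$ for the arcsine distribution.

- FALP policies are asymptotically optimal when the value function has smoothness $\alpha>D$ (Theorem 1). For each $\alpha<D$, they can fail at every sufficiently large sample size (Theorem 2).
- For $d\ge3$ and any state-relevance distribution, this failure occurs on an MDP with polynomial costs and transitions (Corollary 2).
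- Requiring VFAs to increase pointwise can raise the number of bases to the power $1+D/2$. This exponent is sharp, up to powers of the target accuracy (Theorem 3).

The sensitivity of ALP policies to state-relevance weights is well known for a fixed basis [5], and [9] gives a recent method for selecting these weights. The basis learning method of [7] certifies improvement at each iteration, and its authors note that this does not imply uniform accuracy. The closest negative example we know is in [8], where a hand-picked sequence of approximations yields poor continuous-time controllers. Our VFAs are not hand-picked: they are the optimal ALP solutions for a universal basis, on one fixed MDP. To our knowledge, neither this failure nor the two sharp exponents were known.

Our analysis compares random Fourier bases with polynomials, in the spirit of the spectral convergence results in [10, 11]. We treat this comparison as a tool and prove the version we need.

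**Organization of Paper.** In §2, we describe the setting. In §3, we present the smoothness threshold and the counterexamples. We analyze self-guiding in §4 and conclude in §5. Appendix A contains the proofs.

## 2 Approximate Linear Programs with Random Fourier Bases

**MDP and FALP.** Consider an MDP with state space $\mathcal S=[-1,1]^d$, bounded cost $c(s,a)$, discount factor $\gamma\in(0,1)$, and initial distribution $\chi$. Let $\mathrm{PC}(s,\pi)$ be the discounted cost of policy $\pi$ from state $s$. We assume that the value function $V^*$ is continuous and solves the Bellman equation, and that greedy policies exist. A policy is greedy for $V$ if it minimizes $c(s,a)+\gamma\mathbb E[V(s')|s,a]$ at every state. We call a continuous function $V$ *feasible* if

$$V(s)-\gamma\mathbb E[V(s')|s,a]\le c(s,a)\qquad\forall(s,a).\tag{1}$$

Feasibility implies $V\le V^*$. For a state-relevance distribution $\nu$, we write $\mathrm{err}(V):=\mathbb E_\nu[V^*-V]$, which equals $\|V^*-V\|_{1,\nu}$ when $V$ is feasible.

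The random bases are $\varphi_i(s)=\cos(q_i+\omega_i\cdot s)$. Here $q_i$ is uniform on $[-\pi,\pi]$, $\omega_i\sim\mathcal N(0,\sigma^2I)$ for an arbitrary fixed $\sigma>0$, and all parameters are independent. Let $\mathcal H_N:=\mathrm{span}\{1,\varphi_1,\dots,\varphi_N\}$. The program $\mathrm{FALP}_{(N)}$ minimizes $\mathrm{err}(V)$ over feasible $V\in\mathcal H_N$. Shifting a best uniform approximation downward, as in Theorem 2 of [5], shows that any optimal solution $V_N$ satisfies

$$\mathrm{err}(V_N)\le\frac{2E_N}{1-\gamma},\qquad E_N:=\min_{f\in\mathcal H_N}\|V^*-f\|_\infty.\tag{2}$$

Throughout, $n:=N^{1/d}$, and *eventually* means almost surely for all sufficiently large $N$. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide positive constants that do not depend on $N$, on states and actions, or on the element of $\mathcal H_N$ considered.

**Exponent of a State-relevance Distribution.** Define $\mathrm{dist}(s,x):=\max_i|\arccos s_i-\arccos x_i|$. For $D>0$, consider two conditions.

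- $(\mathrm L_D)$: $\nu\{s:\mathrm{dist}(s,x)\le r\}\gtrsim r^D$ uniformly over $x\in\mathcal S$ and $r\in(0,1]$.
- $(\mathrm U_D)$: for some $x\in\mathcal S$, $\nu\{s:0<\mathrm{dist}(s,x)\le r\}\lesssim r^D$ uniformly over $r>0$.

The uniform distribution satisfies both with $D=2d$, taking $x$ to be a corner. The arcsine distribution, with density proportional to $\prod_i(1-s_i^2)^{-1/2}$, satisfies both with $D=d$. Every distribution satisfies $(\mathrm U_d)$ at some interior point, because the maximal function of a finite measure is finite almost everywhere.

**Comparison with Polynomials.** Write $\tilde f(t):=f(\cos t_1,\dots,\cos t_d)$ for $t\in\mathbb R^d$.

**Lemma 1** *There is a constant $c_0>0$ such that, for each fixed integer $k\ge1$, the following hold eventually.*

*(a) For every polynomial $p$ of total degree at most $c_0n$, some $f\in\mathcal H_N$ satisfies $\|f-p\|_\infty\le e^{-n}\|p\|_\infty$.*

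*(b) Every $f\in\mathcal H_N$ satisfies $\|\partial_{t_i}^j\tilde f\|_\infty\lesssim n^j\|f\|_\infty$ for all $i\le d$ and $j\le k$.*

Part (a) and the Weierstrass theorem give $E_N\to0$ almost surely. By part (b), $|f|\ge\|f\|_\infty/2$ on a ball of radius $\asymp1/n$ around a maximizer of $|f|$. Hence $(\mathrm L_D)$ eventually implies the Nikolskii-type inequality

$$\|f\|_\infty\lesssim n^D\|f\|_{1,\nu}\qquad\forall f\in\mathcal H_N.\tag{3}$$

## 3 Policies of Feature-based Approximate Linear Programs

Let $C^\alpha$ be the usual Hölder class on $\mathcal S$. For integer $\alpha$, it consists of the functions with $\alpha$ continuous derivatives.

**Theorem 1** *Suppose that $\nu$ satisfies $(\mathrm L_D)$ and $V^*\in C^\alpha$, where either $\alpha>D$, or $\alpha=D$ is an integer. Almost surely, all optimal solutions $V_N$ and all their greedy policies $\pi_N$ satisfy*

$$(1-\gamma)\sup_s\big[\mathrm{PC}(s,\pi_N)-V^*(s)\big]\le\|V^*-V_N\|_\infty\to0.$$

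*For $\alpha>D$, the rate is $O(N^{-(\alpha-D)/d})$.*

Theorem 1 combines (2) and (3) with Jackson's theorem, and makes no assumption on visit frequencies. It may look wasteful, because (3) allows the whole error to concentrate in one tiny region. Our main result shows that its smoothness requirement cannot be weakened.

**Theorem 2** *Suppose that $\nu$ satisfies $(\mathrm U_D)$. For every $\gamma\in(0,1)$ and $\alpha\in(0,D)$, there is an MDP with a compact convex action set, positive continuous costs, weakly continuous transitions, and $V^*\in C^\alpha$ that has the following property. $\mathrm{FALP}_{(N)}$ has an optimal solution for every $N$, and eventually every greedy policy $\pi_N$ of every optimal solution satisfies*

$$\mathrm{PC}(s,\pi_N)-V^*(s)\ge\frac{\gamma}{3(1-\gamma)}\qquad\forall s\in\mathcal S.\tag{4}$$

The two theorems and the examples in §2 give the threshold.

**Corollary 1** *Under the uniform distribution, $V^*\in C^{2d}$ guarantees almost sure asymptotic optimality of FALP policies, and $V^*\in C^\alpha$ with $\alpha<2d$ does not. Under the arcsine distribution, the same holds with $d$ in place of $2d$. No fixed distribution provides this guarantee for any $\alpha<d$.*

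**Construction.** Let $x$ be the point in $(\mathrm U_D)$. Define

$$u(s):=\frac1{4d}\sum_{i=1}^du_i(s_i),\qquad u_i(s_i):=\begin{cases}(s_i-x_i)^2,&|x_i|<1,\\ 1-x_is_i,&|x_i|=1.\end{cases}$$

Then $u$ is a polynomial, $0\le u\le1$, and $u(s)\asymp\mathrm{dist}(s,x)^2$. Fix

$$0<\lambda<\frac D{D+2},\qquad\kappa:=\frac{2\lambda}{1-\lambda},\qquad\text{so that}\quad\kappa<\lambda(D+2)<D.$$

We use two models, each specified by functions $W_0$, $w$, and $g$.

*Cusp model.* Set $W_0=-u^\lambda$, $w=u/2$, and $g\equiv x$.

*Smooth model.* Take a positive non-integer $\alpha\in(\kappa-1,\kappa)$. Since $\alpha<\kappa$, we can choose $\zeta$ with $(1-\lambda)/2<\zeta<\min\{1/2,\lambda/\alpha\}$. Choose $\xi\in(-1,1)\setminus\{x_1\}$ with $\nu\{|s_1-\xi|\le r\}\lesssim r$ for all $r>0$, as holds for almost every $\xi$. Choose $h_0>0$ with $[\xi,\xi+2h_0]\subset(-1,1)\setminus\{x_1\}$. Set

$$W_0(s)=\Big|\frac{s_1-\xi}2\Big|^\alpha,\qquad w(s)=\tfrac12u(s)^{\lambda-\alpha\zeta},\qquad g(s,z)=\big(\xi+h_0z\,u(s)^\zeta,0,\dots,0\big).$$

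In both models, $|W_0|\le1$, $w(x)=0$, and $0<w(s)\le1/2$ for $s\ne x$.

An action is a triple $a=(b,y,z)\in[0,1]\times\mathcal S\times[1,2]$. With probability $b$, the system *jumps* to $y$. Otherwise it makes a *regular move*, which leads to $g(s,z)$ with probability $w(s)$ and to $x$ with probability $1-w(s)$. Let $\Psi:=\psi_0+\psi_1u$ and $W:=W_0+\Psi$. The cost is

$$c(s,a):=W(s)-\gamma\mathbb E[W(s')|s,a]+b\big(2+w(s)+\gamma W_0(y)\big).\tag{5}$$

The factor multiplying $b$ is at least $1$. Hence $V^*=W$, and an action is optimal exactly when $b=0$. The polynomial $\Psi$ is a shaping potential [12]. We choose $\psi_1$ with $\gamma\psi_1\max u>7$, which is needed only for Corollary 3, and then $\psi_0$ large enough that all costs are positive.

For a VFA $V$ with error function $e:=V^*-V$, the slack in (1) is $(1-b)R_e(s,z)+bJ_e(s,y)$, where

$$\begin{aligned}R_e(s,z)&:=e(s)-\gamma\big[(1-w(s))e(x)+w(s)e(g(s,z))\big],\\ J_e(s,y)&:=e(s)-\gamma e(y)+2+w(s)+\gamma W_0(y).\end{aligned}\tag{6}$$

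Thus (1) consists of the *regular constraints* $R_e\ge0$ and the *jump constraints* $J_e\ge0$. Greedy actions are those that minimize the slack.

**Proposition 1** *There is $\kappa'>\kappa$ such that, eventually, some $U\in\mathcal H_N$ satisfies the regular constraints and $\mathrm{err}(U)\lesssim n^{-\kappa'}$. In the cusp model, $\kappa'=\lambda(D+2)$.*

**Proposition 2** *Almost surely, for every $M>0$ there is $c_M>0$ such that the following holds for all large $N$. If $V\in\mathcal H_N$ satisfies the regular constraints and $\|V\|_\infty\le M$, then $\mathrm{err}(V)\ge\gamma e(x)/2\ge c_Mn^{-\kappa}$.*

These propositions explain the failure. Every state leads to $x$, so error at $x$ spreads to all states. Reducing it forces the VFA to fall steeply near $x$. The bases cannot resolve distances below $1/n$, so the fall continues into a well, whose preferred depth is of order $n^{D-\lambda(D+2)}\to\infty$. FALP deepens the well until a jump constraint binds, and the greedy policy then jumps. In the smooth model, $V^*$ is smooth near $x$, and the map $g$ imports the approximation error from the distant singularity at $\xi$.

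Theorem 2 concerns the smoothness of $V^*$ alone. The costs and transition data of the smooth model are only Hölder continuous. The cusp model shows that smooth data do not prevent failure either.

**Corollary 2** *Let $d\ge3$. For every $\nu$ and $\gamma$, (4) holds eventually on an MDP with polynomial cost and Lipschitz value function whose next state is $y$ with probability $b$ and a fixed interior state $x$ otherwise. For any given interior $x$, one such MDP works for all mixtures $\nu$ of a bounded density and the point mass $\delta_x$.*

When $\chi$ has a bounded density, these mixtures include $(1-\gamma)\chi+\gamma\delta_x$. The failure thus persists even if $\nu$ is the visit distribution of an optimal policy.

**Algorithm.** Algorithm 1 of [13] solves $\mathrm{FALP}_{(B)},\mathrm{FALP}_{(2B)},\dots$ for a batch size $B$. Starting from the zero VFA, it retains the best lower bound and the best greedy policy, and it stops when their relative gap is at most $\tau$.

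**Corollary 3** *Under the conditions of Theorem 1, if $\mathbb E_\chi[V^*]>0$, this algorithm terminates almost surely for every $\tau>0$ and every $B$. For each MDP constructed for Theorem 2 or Corollary 2, there is $\tau_0>0$ such that, for every $\chi$ and $\tau<\tau_0$, the probability that it never terminates tends to one as $B\to\infty$.*

## 4 The Price of Self-guiding

A *guided sequence* is a sequence of feasible VFAs $U_1\le U_2\le\cdots$ with $U_j\in\mathcal H_{N_j}$ and $N_1<N_2<\cdots$. FGLP generates such a sequence. So does any variant that retains its constraints but changes the objective, varies the batch size, or looks ahead to future bases.

For a guided sequence, let $N^{\rm G}(\varepsilon)$ be the least $N_j$ with $\mathrm{err}(U_j)\le\varepsilon$, or infinity if there is none. Let $N^{\rm FA}(\varepsilon)$ be the least $N\ge1$ for which $\mathcal H_N$ contains a feasible VFA with error at most $\varepsilon$.

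**Theorem 3** *(a) Suppose that $\nu$ satisfies $(\mathrm L_D)$. For every MDP as in §2, almost surely some guided sequence satisfies*

$$N^{\rm G}(\varepsilon)=O\big(N^{\rm FA}(\varepsilon/4)^{1+D/2}\,\varepsilon^{-d}\big)\quad\text{as }\varepsilon\to0.$$

*(b) Suppose that $\nu$ satisfies $(\mathrm U_D)$. For every $\gamma\in(0,1)$, $0\le\vartheta<1+D/2$, and $k\ge0$, there is an MDP on which, almost surely, every guided sequence satisfies*

$$\frac{N^{\rm G}(\varepsilon)}{N^{\rm FA}(\varepsilon/4)^{\vartheta}\,\varepsilon^{-k}}\to\infty\quad\text{as }\varepsilon\to0.$$

The constant in part (a) may depend on the MDP and the sampled bases. For the uniform distribution, the sharp exponent is $d+1$. Part (b) applies to FGLP and all the variants above, because the first VFA of a guided sequence limits the depth of every later well. Part (a) is an existence statement, and we do not claim that FGLP attains it.

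## 5 Conclusions

For ALPs with Gaussian random Fourier bases on a cube, convergence of the objective does not imply convergence of the policy cost. Without a condition on visit frequencies, the smoothness threshold is $2d$ under uniform state-relevance weights and $d$ under arcsine weights. The arcsine distribution is therefore an optimal application-agnostic choice by this criterion. It also lowers the exponent in the price of self-guiding from $d+1$ to $1+d/2$. Our results are asymptotic in the number of bases. They do not address constraint sampling, bounds on the VFA weights, or the convergence of FGLP policies.

## A Appendix

We use the following classical results.

- **Markov and Bernstein inequalities** [6]. A polynomial $p$ of degree at most $\ell$ satisfies $\|\partial_{s_i}p\|_\infty\le\ell^2\|p\|_\infty$ on $\mathcal S$, and $\|\partial_{t_i}^j\tilde p\|_\infty\le\ell^j\|p\|_\infty$.
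- **Jackson theorems** [1, 6]. The uniform distance from $f\in C^\alpha$ to the polynomials of degree $\ell$ is $O(\ell^{-\alpha})$, and it is $o(\ell^{-\alpha})$ for integer $\alpha$. If $\tilde f$ is $\Lambda$-Lipschitz, the distance is at most $C_d\Lambda/\ell$.
- **Remez inequality** [4]. For a convex body $K\subset\mathbb R^d$, a measurable $E\subseteq K$ of positive volume, and a real polynomial $Q$ of degree at most $m$, we have $\sup_K|Q|\le(4d|K|/|E|)^m\sup_E|Q|$.
- **Net theorem** [3]. Let $N\ge\max\{h,32\}$. With probability at least $1-2(2eN/h)^h2^{-N/8}$, an iid sample of size $N$ in $\mathbb R^{h-1}$ meets every halfspace of probability at least $1/4$.

### A.1 Proof of Lemma 1

Let $T_mf:=(\partial^jf(0))_{|j|\le m}$, a vector with $\binom{m+d}{d}$ entries. For $f=\beta_0+\sum_{i=1}^N\beta_i\varphi_i$, put $|\beta|:=\sum_{i\ge1}|\beta_i|$.

*Step 1: a small-ball bound.* There is a constant $C_1$ such that, for all $m\ge1$, $\varepsilon\in(0,1)$, and $v$ with $\|v\|_1=1$,

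$$\Pr\big(|v\cdot T_m\varphi_1|\le\varepsilon^{m+1}\big)\le C_1\sqrt\varepsilon.\tag{7}$$

Indeed, $v\cdot T_m\varphi_1=Q(\omega_1)$, where $Q(\omega)=\sum_jv_j\cos(q_1+|j|\pi/2)\,\omega^j$. Outside an event of probability at most $2\varepsilon$, both $|\cos q_1|$ and $|\sin q_1|$ exceed $\varepsilon$. Condition on such a $q_1$. The absolute coefficients of $Q$ then sum to at least $\varepsilon$. Expansion in products of Chebyshev polynomials bounds this sum by $C_2^m\sup_{\mathcal S}|Q|$, with $C_2$ depending only on $d$.

Apply the Remez inequality with $K=\varepsilon^{-1/(2d)}\mathcal S$ and $E=\{\omega\in K:|Q(\omega)|\le\varepsilon^{m+1}\}$. It gives $|E|\le4dC_2\varepsilon|K|\lesssim\sqrt\varepsilon$. The density of $\omega_1$ is bounded, and $\Pr(\omega_1\notin K)\le\sqrt\varepsilon\,\mathbb E\|\omega_1\|_\infty^d$. This proves (7).

*Step 2: Taylor remainders.* By the Borel–Cantelli lemma, eventually $\max_{i\le N}\|\omega_i\|_1\le\log N$. Let $p$ be the Taylor polynomial of $f$ at $0$, of degree $\ell\asymp n$. For $|j|\le k$, Taylor's theorem for the cosine gives

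$$\|\partial^j(f-p)\|_\infty\le|\beta|\frac{(\log N)^{\ell+1}}{(\ell+1-k)!}=|\beta|\,n^{-(1-o(1))\ell}.\tag{8}$$

*Step 3: part (a).* Fix $\varepsilon_0\in(0,1)$ with $C_1\sqrt{\varepsilon_0}\le1/2$. The law of $T_m\varphi_1$ is symmetric. By (7), it gives probability at least $1/4$ to every halfspace $\{X:v\cdot X>\varepsilon_0^{m+1}\}$ with $\|v\|_1=1$.

Take $m=\lfloor c_1n\rfloor$, with $c_1>0$ so small that $\binom{m+d}d+1\le N/200$ for large $N$. The failure probabilities in the net theorem are then summable. Thus, eventually, each of these halfspaces contains some $T_m\varphi_i$ with $i\le N$. By separation, the convex hull of these vectors contains the $\ell_\infty$ ball of radius $\varepsilon_0^{m+1}$.

Let $p$ have degree at most $m/4$ and $\|p\|_\infty=1$. Markov's inequality gives $\|T_mp\|_\infty\le m^{m/2}$. Hence some $f\in\mathcal H_N$ has $T_mf=T_mp$ and $|\beta|\le m^{m/2}\varepsilon_0^{-m-1}$. Its Taylor polynomial of degree $m$ is $p$. By (8), $\|f-p\|_\infty\le n^{-(1/2-o(1))m}\le e^{-n}$. Part (a) follows with $c_0=c_1/5$.

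*Step 4: part (b).* Now take $m=\lceil dn\rceil$, so that $\binom{m+d}d>N$. For each $i\le N$, choose a vector $v^i$ with $\|v^i\|_1=1$ that is orthogonal to $T_m1$ and to $T_m\varphi_l$ for all $l\le N$, $l\ne i$. Choose it measurably from these vectors, so that it is independent of $\varphi_i$. Apply (7) with $\varepsilon=N^{-6}$, a union bound, and the Borel–Cantelli lemma. Eventually $|v^i\cdot T_m\varphi_i|>N^{-6(m+1)}$ for all $i\le N$. Since $v^i\cdot T_mf=\beta_i\,v^i\cdot T_m\varphi_i$, every $f\in\mathcal H_N$ then satisfies $|\beta|\le N^{6m+7}\|T_mf\|_\infty$.

Let $p$ be the Taylor polynomial of $f$ of degree $\ell=\lceil9d^2n\rceil$. Markov's inequality gives $\|T_mf\|_\infty=\|T_mp\|_\infty\le\ell^{2m}\|p\|_\infty$. Therefore

$$|\beta|\le n^{(6d^2+2d+o(1))n}\|p\|_\infty.$$

As $9d^2>6d^2+2d$, (8) yields $\|\partial^j(f-p)\|_\infty\le\|p\|_\infty/2$ for $|j|\le k$ and large $N$. In particular, $\|p\|_\infty\le2\|f\|_\infty$. Bernstein's inequality for $p$ and the chain rule for $f-p$ prove part (b). ∎

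### A.2 Proof of Theorem 1

Under $(\mathrm L_D)$, $\|\cdot\|_{1,\nu}$ is a norm on $\mathcal H_N$, so optimal solutions exist. Let $f_N$ attain $E_N$. By (2), $\|V_N-f_N\|_{1,\nu}\lesssim E_N$. Then (3) gives $\|V^*-V_N\|_\infty\lesssim n^DE_N$. Jackson's theorem and Lemma 1(a) give $E_N=O(n^{-\alpha})$, and $E_N=o(n^{-\alpha})$ for integer $\alpha$. This proves the convergence and the rate.

Since $V_N\le V^*$, a greedy action $a$ at state $s$ satisfies

$$c(s,a)+\gamma\mathbb E[V_N(s')|s,a]\le V^*(s)\le V_N(s)+\|V^*-V_N\|_\infty.$$

Iterating yields $\mathrm{PC}(s,\pi_N)\le V_N(s)+\|V^*-V_N\|_\infty/(1-\gamma)$, which proves the policy bound. ∎

### A.3 Constructing a VFA with a Deep Well

**Lemma 2** *Fix $\mu>0$, $\delta>0$, and an integer $L\ge1$. For large $n$, there are univariate polynomials $K$ and $Q_\mu$ of degree at most $\delta n$ such that, on $[0,1]$,*

$$K(v)\asymp(1+n^2v)^{-L},\qquad0\le v^\mu-Q_\mu(v)\lesssim v^\mu(1+n^2v)^{-L}.$$

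*Proof.* For an integer $m\ge2$, define a polynomial $F$ of degree $m-1$ by

$$F(\sin^2t)=\frac1{m^3}\sum_{j=1}^m\frac{\sin^2(jt)}{\sin^2t}.$$

For $0<t\le\pi/(2m)$, the $j$th term is $\asymp j^2$. For $\pi/(2m)\le t\le\pi/2$, we have $\sin t\ge\sqrt2/m$, so

$$\Big|\sum_{j=1}^m\sin^2(jt)-\frac m2\Big|\le\frac1{2\sin t}\le\frac m{2\sqrt2}.$$

Hence $F(v)\asymp(1+m^2v)^{-1}$ on $[0,1]$. Take $m=\lfloor\delta n/(2L+2)\rfloor$ and $K=F^L$.

Let $\eta=\lfloor\mu\rfloor+1-\mu\in(0,1]$, and set

$$I(v)=\int_0^vt^{\eta-1}F(t)^{L+1}\,dt,\qquad Q_\mu(v)=v^\mu I(v)/I(1).$$

Because $\mu+\eta$ is an integer, $Q_\mu$ is a polynomial, and its degree is at most $\delta n$ for large $n$. The estimate on $F$ gives $I(1)\gtrsim n^{-2\eta}$ and $0\le I(1)-I(v)\lesssim n^{-2\eta}(1+n^2v)^{-L}$. ∎

*Proof of Proposition 1.* Apply Lemma 2 with $2L>D+2$ and $\delta=c_0/3$. Put $v_0=n^{-(D+2)}$ and $\varepsilon=v_0^\lambda$, and define the polynomial

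$$G(s):=\varepsilon\big(1+u(s)K(u(s))/v_0\big).$$

We record three properties. First, $G\ge G(x)=\varepsilon$. Since $u^\lambda\le\varepsilon(1+u/v_0)$, we also have

$$u^\lambda(1+n^2u)^{-L}\lesssim G.\tag{9}$$

Second, $uK(u)$ vanishes at $x$ and is $\lesssim n^{-2}(1+n^2u)^{1-L}$. Summing over dyadic shells around $x$ and using $(\mathrm U_D)$ gives

$$\mathbb E_\nu[uK(u)]\lesssim n^{-2}\sum_{i\ge0}(2^i/n)^D\,2^{-2i(L-1)}\lesssim v_0.$$

Thus $\mathbb E_\nu[G]\lesssim\varepsilon$.

Third, $G(g(s,z))=(1+o(1))\varepsilon$ uniformly. This is immediate in the cusp model. In the smooth model, it holds because $u\gtrsim1$ on the range of $g$ and $n^{-2L}=o(v_0)$. Consequently, for large $n$,

$$R_G(s,z)\ge G(s)-\gamma(1+o(1))\varepsilon\ge\tfrac12(1-\gamma)G(s).\tag{10}$$

We next choose a polynomial $P_0$ whose error $e_0=V^*-P_0$ satisfies $R_{e_0}(s,z)\ge-CG(s)$ for a constant $C$.

In the cusp model, take $P_0=\Psi-Q_\lambda(u)$. Then $e_0(x)=0$, and $-CG\le e_0\le0$ by (9). This gives the required bound.

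In the smooth model, take $P_0=\Psi+Q_{\alpha/2}\big((s_1-\xi)^2/4\big)$. Then

$$0\le e_0(s)\lesssim|s_1-\xi|^\alpha\big(1+n^2(s_1-\xi)^2\big)^{-L}.$$

In particular, $e_0(x)\lesssim n^{-2L}\le\varepsilon$. Since $u^{2\zeta}\ge u$, (9) gives

$$w(s)\,e_0(g(s,z))\lesssim u(s)^\lambda\big(1+n^2u(s)\big)^{-L}\lesssim G(s).$$

This again gives the required bound. Moreover, the choice of $\xi$ and the inequality $2L>\alpha+1$ yield $\mathbb E_\nu[e_0]\lesssim n^{-\alpha-1}$ by a dyadic sum.

The slack $R_e$ is linear in $e$. By (10), for a large constant $A$, the polynomial $P=P_0-AG$ has regular slack at least $G\ge\varepsilon$. Its degree is at most $c_0n$, and $\|P\|_\infty\lesssim n^{D+2}$. By Lemma 1(a), eventually some $U\in\mathcal H_N$ is within $\varepsilon/2$ of $P$, and so satisfies the regular constraints. Its error is $\lesssim\varepsilon$ in the cusp model and $\lesssim\varepsilon+n^{-\alpha-1}$ in the smooth model. Both $\lambda(D+2)$ and $\alpha+1$ exceed $\kappa$. ∎

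### A.4 Lower Bound for Bounded VFAs

*Proof of Proposition 2.* We work on the almost sure event on which Lemma 1 holds for every $k$. The regular constraints imply $\min e\ge\gamma\min e$, so $e\ge0$. They then imply

$$e(s)\ge\gamma(1-w(s))e(x)\ge\gamma e(x)/2\qquad\forall s\in\mathcal S.\tag{11}$$

This proves the first inequality.

Let $r=\delta n^{-1/(1-\lambda)}$, where $\delta\in(0,1)$ will be chosen below. Obtain $s^\pm$ from $x$ by replacing $x_1$ with $\cos(\arccos x_1\pm r)$. For large $n$, we have $u(s^\pm)\asymp r^2$. Write $\Delta f:=f(s^+)+f(s^-)-2f(x)$, so that

$$\Delta V=\Delta V^*-e(s^+)-e(s^-)+2e(x).$$

We claim that there is $c_2>0$, independent of $\delta$, such that for large $N$,

$$\Delta V\le2e(x)-c_2r^{2\lambda}.\tag{12}$$

In the cusp model, $\Delta V^*=-u(s^+)^\lambda-u(s^-)^\lambda+O(r^2)$, and (12) follows from $e\ge0$.

In the smooth model, $V^*$ is smooth near $x$, so $\Delta V^*=O(r^2)$. It suffices to show that $e(s^+)\gtrsim r^{2\lambda}$. Put $h=h_0u(s^+)^\zeta\asymp r^{2\zeta}$ and $\eta=2\zeta/(1-\lambda)-1>0$. Fix an integer $k$ with $\eta k>\alpha(1+\eta)$. Then $(nh)^k=o(h^\alpha)$.

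Take $k$th finite differences along the equally spaced points $g(s^+,1+j/k)$, $j=0,\dots,k$. Such a difference equals $(h/k)^k$ times the $k$th derivative in $s_1$ at a point with $s_1\in[\xi+h,\xi+2h]$.

- For $W_0$, the absolute difference is $\asymp h^\alpha$, because $\alpha$ is not an integer.
- For $V-\Psi$, it is $O((M+1)(nh)^k)=o(h^\alpha)$. This follows from Lemma 1(b), since $\arccos$ is smooth on $[\xi,\xi+2h_0]$.

As $e=W_0-(V-\Psi)\ge0$, we have $e\gtrsim h^\alpha$ at one of these points. The corresponding regular constraint gives $e(s^+)\gtrsim w(s^+)h^\alpha\asymp r^{2\lambda}$, with constants independent of $\delta$. This proves (12).

Lemma 1(b) also gives $\Delta V\ge-CMn^2r^2$ for a constant $C$. Together with (12), this yields

$$2e(x)\ge\big(c_2\delta^{2\lambda}-CM\delta^2\big)n^{-\kappa}.$$

The coefficient is positive for small $\delta$, because $\lambda<1$. ∎

### A.5 Failure of the Greedy Policy

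*Proof of Theorem 2.* Increasing $\alpha$ if necessary, assume that it is not an integer. Choose $\kappa\in(\alpha,\min\{D,\alpha+1\})$ and $\lambda=\kappa/(\kappa+2)$. The smooth model then has $V^*\in C^\alpha$ and the other stated regularity properties. The following argument applies to both models.

*Step 1: optimal solutions are bounded.* For feasible $V$, apply the jump constraint with $s$ minimizing $e$ and $y$ maximizing $e$. It gives

$$\gamma\max e\le\min e+7/2\le\mathrm{err}(V)+7/2.$$

The feasible sublevel sets of $\mathrm{err}$ in $\mathcal H_N$ are therefore compact, and optimal solutions exist. Let $V$ be one. By (2), eventually $\mathrm{err}(V)<\gamma/2$. Then $\|V\|_\infty\le M:=\|V^*\|_\infty+4/\gamma$. Proposition 2 gives $0<e(x)<1$ and $\mathrm{err}(V)\ge c_Mn^{-\kappa}$.

*Step 2: a jump constraint binds.* Eventually, the function $U$ in Proposition 1 has $\mathrm{err}(U)<\mathrm{err}(V)$. Suppose that $J_e>0$ on the compact set $\mathcal S\times\mathcal S$. For small $t>0$, the VFA $(1-t)V+tU$ would satisfy both families of constraints and improve on $V$. Hence $J_e(s^*,y^*)=0$ for some $s^*$ and $y^*$.

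*Step 3: jumping is strictly preferred at $x$.* By (6),

$$J_e(x,y^*)=e(x)-e(s^*)-w(s^*),\qquad R_e(x,z)=(1-\gamma)e(x)\quad\forall z.$$

The difference $R_e(x,z)-J_e(x,y^*)$ is thus $e(s^*)+w(s^*)-\gamma e(x)$. If $s^*=x$, it equals $(1-\gamma)e(x)>0$. Otherwise, (11) bounds it below by $w(s^*)(1-\gamma e(x))>0$. Every greedy action at $x$ therefore has $b=1$.

*Step 4: the loss.* Let $\pi$ be greedy, and set $\ell(s)=\mathrm{PC}(s,\pi)-V^*(s)$ and $\ell_0=\inf_s\ell(s)\ge0$. By (5), $\ell(s)\ge b+\gamma\mathbb E[\ell(s')]$, where $b$ is the jump probability that $\pi$ selects at $s$. Step 3 gives $\ell(x)\ge1+\gamma\ell_0$. The next state is $x$ with probability at least $(1-b)/2$, so

$$\ell(s)\ge\gamma\ell_0+b+(1-b)\frac\gamma2\big(1-(1-\gamma)\ell_0\big).$$

Taking the infimum over $s$ gives $(1-\gamma)\ell_0\ge\min\{1,\frac\gamma2(1-(1-\gamma)\ell_0)\}$. Hence $(1-\gamma)\ell_0\ge\gamma/(2+\gamma)\ge\gamma/3$, which is (4). ∎

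*Proof of Corollary 2.* Take an interior point $x$ at which $(\mathrm U_d)$ holds. For the stated mixtures, it holds at the given $x$. Since $d\ge3$, the cusp model allows $\lambda=1/2$, and then

$$W_0(s)=-\frac{\|s-x\|_2}{2\sqrt d}=\min_{\|v\|_2\le1}\frac{v\cdot(s-x)}{2\sqrt d}.$$

Add $v$ to the action and use the polynomial cost

$$\frac{v\cdot(s-x)}{2\sqrt d}+\Psi(s)-\gamma(1-b)\Psi(x)-\gamma b\Psi(y)+b\big(2+u(s)/2\big).$$

The component $v$ does not affect transitions, and minimizing over it recovers (5). The value function, the feasible set, and the greedy policy costs are unchanged. The preceding proof therefore applies. ∎

*Proof of Corollary 3.* Under Theorem 1, the lower bound and the policy cost both tend to $\mathbb E_\chi[V^*]>0$, which gives termination.

For the constructed MDPs, first consider the initial VFA $V=0$, for which $e=W$. If $y$ maximizes $u$, then (6) gives

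$$R_e(s,z)-J_e(s,y)\ge\tfrac12\gamma\psi_1\max u-\tfrac72>0\qquad\forall(s,z).$$

The initial greedy policy thus always jumps and satisfies (4). With probability tending to one as $B\to\infty$, (4) also holds for all $N\ge B$. Every lower bound used by the algorithm is at most $\mathbb E_\chi[V^*]$, including the initial bound $0$. On this event, the relative gap is always at least

$$\tau_0:=\frac{\gamma}{\gamma+3(1-\gamma)\|V^*\|_\infty}.\qquad∎$$

### A.6 Proof of Theorem 3

*Part (a).* The pointwise maximum of feasible functions is feasible, a fact also used in [2]. We truncate the FALP solutions from below, take their running maximum, and approximate it again.

Let $\varepsilon_j=2^{-j}$ and $M=\|c\|_\infty/(1-\gamma)$. The constant $-M$ is feasible, and $|V^*|\le M$. Let $N_0$ be an almost surely finite index beyond which (3) and Lemma 1 with $k=2$ hold. Set $N_j=\max\{N^{\rm FA}(\varepsilon_j),N_0\}$ and $n_j=N_j^{1/d}$. Choose a feasible $X_j\in\mathcal H_{N_j}$ with $\mathrm{err}(X_j)\le\varepsilon_j$.

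The function $Z=M-X_j$ is nonnegative, and $\|Z\|_{1,\nu}\le2M+1$. By (3) and Lemma 1(b), $\|\partial_{t_i}^2\tilde Z\|_\infty\lesssim n_j^{D+2}$. Since $\tilde Z\ge0$ on all of $\mathbb R^d$, Taylor's theorem gives

$$(\partial_{t_i}\tilde Z)^2\le2\tilde Z\,\|\partial_{t_i}^2\tilde Z\|_\infty.$$

Thus $|\partial_{t_i}\tilde X_j|\lesssim n_j^{1+D/2}$ wherever $\tilde X_j\ge-M$.

Define $Y_j:=\max\{-M,X_1,\dots,X_j\}$. These functions are feasible, non-decreasing in $j$, and bounded by $M$ in absolute value. They satisfy $\mathrm{err}(Y_j)\le\varepsilon_j$, and $\tilde Y_j$ has Lipschitz constant $\lesssim n_j^{1+D/2}$. For a large constant $C$, Jackson's theorem and Lemma 1(a) provide

$$f_j\in\mathcal H_{N_j'},\qquad N_j'=\big\lceil CN_j^{1+D/2}\varepsilon_j^{-d}\big\rceil,\qquad\|f_j-Y_j\|_\infty\le\eta_j:=(1-\gamma)\varepsilon_j/4.$$

The indices $N_j'$ are strictly increasing. Set $U_j=f_j-3\varepsilon_j/4$. The function $f_j$ violates (1) by at most $2\eta_j$, and the shift adds slack $3\eta_j$, so $U_j$ is feasible. Also,

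$$U_{j+1}-U_j\ge3\varepsilon_j/8-\eta_j-\eta_{j+1}\ge0,\qquad\mathrm{err}(U_j)\le2\varepsilon_j.$$

Hence $(U_j)$ is a guided sequence. Choosing $j$ with $\varepsilon/4<\varepsilon_j\le\varepsilon/2$ proves the bound.

*Part (b).* Use the cusp model with $b$ fixed at zero, so that only the regular constraints remain. Proposition 1 gives

$$N^{\rm FA}(\varepsilon/4)=O\big(\varepsilon^{-d/(\lambda(D+2))}\big).$$

Any guided sequence satisfies $U_1\le U_j\le V^*$ and is therefore uniformly bounded. Proposition 2 gives $\mathrm{err}(U_j)\ge c'N_j^{-\kappa/d}$ for large $j$, where $c'>0$ depends on the sequence. The errors are non-increasing, so all of them are positive. It follows that $N^{\rm G}(\varepsilon)\ge(c'/\varepsilon)^{d/\kappa}$ for small $\varepsilon$. The ratio in the theorem is then at least a constant multiple of $\varepsilon^{-\Gamma}$, where

$$\Gamma=\frac d\lambda\Big(\frac{1-\lambda}2-\frac{\vartheta}{D+2}\Big)-k.$$

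Since $\vartheta/(D+2)<1/2$, we have $\Gamma>0$ for all sufficiently small $\lambda$. ∎
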